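# Equilibrium Uniqueness in Multi-Segment High-Occupancy Toll Lanes: Exact Limits and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the High Occupancy Toll (HOT) lane game of Zhang, Yang and Wu, in which heterogeneous travelers choose a carpool size for their trip and a lane on each segment. Those authors proved that equilibrium is unique for one segment and one carpool size, and treated longer highways under an eigenvalue hypothesis. For $E$ segments, occupancy levels $1,\dots,M$, and per-person tolls that do not rise with occupancy, we prove that equilibrium flows are unique in every instance if and only if $E=1$, or $M=1$, or $E=2$ and $M\le 3$. In every other case there are instances whose multiple equilibria survive small perturbations, so uniqueness is not generic. We then give a sufficient condition for uniqueness that applies to any $E$, $M$ and tolls, with the best constant independent of $E$. Suppose, in particular, that travelers either drive alone or join toll-free carpools of size $M$. Equilibrium is unique if, on every segment and at all possible latency differences, at most a fraction $4M/(M+1)^2$ of the payers lost to a toll increase, weighted by value of time, turn to carpooling. No larger fraction works for all highways.

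## 1 Introduction

A HOT lane lets carpools travel free or at a discount and sells its spare capacity to other drivers. To compare toll schedules, a traffic authority computes the equilibrium that each schedule induces. The comparison is unambiguous when the equilibrium flows are unique.

Our goal is to determine when they are, in the model of Zhang, Yang and Wu [1]. Their Theorem 1 proves uniqueness for one segment with one toll-free carpool size. Their Theorem 3 treats several segments and occupancy levels, under the hypothesis that the Jacobian of a fixed-point map never has eigenvalue 1. They remark that this hypothesis holds generically, but do not determine which multi-segment highways satisfy it. The difficulty is that a traveler who joins a carpool removes vehicles from every segment of the trip, including segments where their lane does not change. The interaction between segments is therefore asymmetric.

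In the first part (Sec. 2–3), we find exactly when the hypothesis can be dropped. If per-person tolls do not rise with occupancy, every instance has a unique equilibrium precisely when $E=1$, or $M=1$, or $E=2$ and $M\le3$ (Theorem 1). Otherwise multiplicity occurs on an open set of instances, which disproves generic uniqueness. For suitable demands and preferences, it occurs with the toll tiers, capacity split and latency family used for California's I-880 in [1].

In the second part (Sec. 4), we give a uniqueness condition for highways of any length. It compares changes of occupancy with changes of lane (Theorem 2). For the toll rule of [1, Theorem 1], applied on every segment, it becomes the bound $4M/(M+1)^2$ on a diversion ratio, and this constant is optimal for every $M\geq2$ (Theorem 3). For the same rule we obtain a criterion in terms of the preference distribution (Corollary 1), and uniqueness for all preferences when distinct trips share at most one segment (Proposition 1).

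*Related Literature.* The closest work is [1] and its single-segment precursor [2]. Carpooling on one road is analyzed in [3, 4], and network models of carpooling and ridesharing appear in [5, 6]. Conditions for uniqueness are given by Daganzo [5] for a carpool model and by Fisk and Nguyen [7] for an asymmetric two-mode model. Li, Skopalik and Uetz [8] prove uniqueness of edge latencies in a routing game with priority lanes. The papers [9, 10, 11] relate uniqueness with heterogeneous users to network topology. There, multiplicity comes from user-specific delay costs. Here it comes from the choice of occupancy.

Several of our tools are borrowed. We use the Gale–Nikaido theorem [12, 13] and the standard differentiation of discrete choice probabilities. We sign principal minors by the Cauchy–Binet formula, as in reaction network theory [14], and detect multiplicity by an index count, as in congestion control [15]. The term "diversion ratio" comes from merger analysis.

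## 2 The model

A highway has segments $e\in[E]=\{1,\dots,E\}$. Each has an ordinary lane and a HOT lane, whose latencies $\ell_{o,e}$ and $\ell_{h,e}$ depend on their vehicle flows. A *trip* is an interval $T=[i:j]$ of segments. The available occupancy levels form a set $\mathcal M\subseteq[M]$ containing $1$ and $M$. A vehicle with $m$ occupants pays $\tau_{e,m}\ge0$ for the HOT lane of $e$, so each occupant pays $p_{e,m}=\tau_{e,m}/m$.

Agents are nonatomic. An agent has a value of time $\beta\in[0,\bar\beta]$ and carpool disutilities $\gamma_m\in[0,\bar\gamma_m]$ for $m\ne1$, with $\gamma_1=0$. Let $\Omega$ be this box of parameters. Agents with trip $T$ have density $f^T\ge0$, which vanishes outside $\Omega$ and has total mass $D^T\ge0$. Put $D_e=\sum_{T\ni e}D^T$.

**Assumption 1.**

(a) The latency functions are continuous and strictly increasing, and $\ell_{o,e}(0)=\ell_{h,e}(0)$.

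(b) Each $f^T$ is a bounded Borel function.

An agent chooses a level $m$ and the set $S\subseteq T$ on which to use the HOT lane. The agent contributes $1/m$ vehicles to each lane used and incurs the cost
$$\gamma_m+\sum_{e\in T\setminus S}\beta\,\ell_{o,e}(x_{o,e})+\sum_{e\in S}\big(\beta\,\ell_{h,e}(x_{h,e})+p_{e,m}\big).$$

**Definition 1.** A measurable strategy profile is a *Wardrop equilibrium* if almost every agent minimizes their cost. We identify equilibria that have the same lane flows.

An instance has *full support* if every $f^T$ is positive on $\Omega$, as in [1]. Our uniqueness results do not need this, and our counterexamples satisfy it.

The latencies have a *common shape* if $\ell_{o,e}(x)=\ell_e(x/(1-\rho))$ and $\ell_{h,e}(x)=\ell_e(x/\rho)$, where $\rho\in(0,1)$ is the HOT share of capacity. They are *BPR* (Bureau of Public Roads) latencies if moreover $\ell_e(y)=t_e+k_ey^4$.

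The *two-level rule* is the case $\mathcal M=\{1,M\}$ with $M\geq2$, $\tau_{e,1}=\tau_e>0$ and $\tau_{e,M}=0$.

We write $y^+=\max\{y,0\}$, $z(S)=\sum_{e\in S}z_e$, and $\mathbf 1_S$ for the indicator vector of $S$.

## 3 Equilibrium characterization and the limits of uniqueness

### 3.1 Equilibrium characterization

Following [1], we work with the latency differences $\delta_e=\ell_{o,e}-\ell_{h,e}$. For $\delta\in\mathbb R_+^E$, put
$$a_{e,m}=\mathbb 1[\beta\delta_e\ge p_{e,m}],\qquad W_m=\sum_{e\in T}(\beta\delta_e-p_{e,m})^+ .$$
A best response is to choose $m$ maximizing $W_m-\gamma_m$, and to use the HOT lane where $a_{e,m}=1$. The maximizer is unique for almost every $\gamma$. Let $q^T_m(\beta,\delta)$ be the integral of $f^T(\beta,\cdot)$ over those $\gamma$ for which it is $m$. The resulting flows are
$$x_{h,e}(\delta)=\sum_{T\ni e}\sum_m\int\frac{a_{e,m}}m\,q_m^T\,d\beta,\qquad x_{o,e}(\delta)=\sum_{T\ni e}\sum_m\int\frac{1-a_{e,m}}m\,q_m^T\,d\beta .$$
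Define
$$\Phi_e(\delta)=\ell_{o,e}(x_{o,e}(\delta))-\ell_{h,e}(x_{h,e}(\delta)),\qquad \Delta_0=\prod_e\big[0,\ \ell_{o,e}(D_e)-\ell_{h,e}(0)\big].$$

**Lemma 1.** *A vector $\delta$ is the latency difference of an equilibrium if and only if $\delta\ge0$ and $\delta=\Phi(\delta)^+$. Such a vector exists, lies in $\Delta_0$, and determines the lane flows and almost every agent's occupancy.*

We call these vectors equilibria too. Existence is known [1, 16]. The positive part accounts for toll-free vehicles, which may split between the lanes when $\delta_e=0$.

We next describe how flows respond to $\delta$. For $\theta\in[0,1]^E$, let
$$F_e(\delta)=(1-\theta_e)\,x_{h,e}(\delta)-\theta_e\,x_{o,e}(\delta).$$
Agents who change lane but keep their occupancy produce the *lane response*
$$L_e(\delta)=\sum_{T\ni e}\sum_m\frac{p_{e,m}}{m\,\delta_e^2}\;q^T_m\Big(\frac{p_{e,m}}{\delta_e},\delta\Big),$$
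where $L_e=0$ if $\delta_e=0$.

For changes of occupancy, consider a tuple $(T,m,n,\beta)$ with $m<n$. Define vectors $v,u\in\mathbb R^E$, zero outside $T$, by
$$v_e=a_{e,n}-a_{e,m},\qquad u_e=\frac{a_{e,n}-\theta_e}{n}-\frac{a_{e,m}-\theta_e}{m}\qquad(e\in T).\tag{1}$$
Call the tuple a *switch* if $v\ne0$. The density of agents for whom $m$ and $n$ tie as best choices is
$$j^T_{mn}(\beta,\delta)=\int f^T(\beta,\gamma)\Big|_{\gamma_n=\gamma_m+W_n-W_m}\mathbb 1\big[W_m-\gamma_m>W_k-\gamma_k\ \ \forall k\ne m,n\big]\prod_{k\ne1,n}d\gamma_k .$$
Let $\lambda_\delta$ be the finite measure on switches that equals $\beta j^T_{mn}\,d\beta$ for each $(T,m,n)$. Put
$$J(\delta)=\operatorname{diag}(L(\delta))+\int uv^\top d\lambda_\delta .$$
We call the densities *regular* if they are continuous with compact support in the interior of $\Omega$.

**Lemma 2.** *For $\delta^0,\delta^1\in\mathbb R^E_+$ and $z=\delta^1-\delta^0$,*
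$$F(\delta^1)-F(\delta^0)=\int_0^1J(\delta^0+tz)\,z\,dt .$$
*For regular densities, $F$ is $C^1$ on $(0,\infty)^E$ with Jacobian $J$.*

A square matrix is $P_0$ if all its principal minors are nonnegative.

**Lemma 3.** *(a) Let $\delta^0,\delta^1$ be equilibria and $z=\delta^1-\delta^0$. There are $\theta\in(0,1)^E$ and numbers $c_e>0$ such that*
$$z_e\big(F_e(\delta^1)-F_e(\delta^0)\big)\le-z_e^2/c_e\qquad\text{for all }e.\tag{2}$$
*If the two latencies of $e$ have positive Lipschitz constants on $[0,D_e]$, then $c_e$ can be taken to be at most their sum.*

*(b) Fix the tolls and the trips with positive demand. Suppose that $J(\delta)$ is $P_0$ for all $\theta$, all $\delta\in(0,\infty)^E$ and all regular densities on these trips. Then equilibrium is unique for all latencies and all densities on these trips.*

### 3.2 Uniqueness and multiplicity

A property holds *robustly* if it survives all sufficiently small perturbations, within Assumption 1, of the densities (in $L^1$), the latencies (uniformly on bounded sets) and the nonzero tolls.

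**Theorem 1.** *Let $\mathcal M=[M]$, and consider tolls with $p_{e,1}\ge\dots\ge p_{e,M}$ on every segment.*

*(a) If $E=1$, or $M=1$, or $E=2$ and $M\le3$, then every instance has a unique equilibrium.*

*(b) For every other pair $(E,M)$, some full-support instance with positive tolls and BPR latencies robustly has at least two equilibria.*

*(c) Let $E\ge4$, $M=3$ and $\rho=1/4$. Some full-support instance with BPR latencies and tolls $(\tau_{e,1},\tau_{e,2},\tau_{e,3})=(\tau_e,\tau_e/2,0)$ robustly has at least $2^{\lfloor E/4\rfloor}$ equilibria.*

With $E=5$, part (c) has the structure of the I-880 model in [1]. Its demands and preferences are constructed, so it makes no claim about the calibrated instance.

We give the idea here; all proofs are in Appendix A. Collect the vectors (1) of several switches as the columns of matrices $U$ and $V$. The principal minors of $\int uv^\top d\lambda_\delta$ are integrals of products $\det U\det V$. In case (a), these products are nonnegative. In the other cases we exhibit a negative product. Concentrating agents near the corresponding switches creates an equilibrium of index $-1$, which cannot be the only one.

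## 4 Extensions to highways of any length

### 4.1 A threshold for general tolls

For a switch $(T,m,n,\beta)$, define its *exposed set* by
$$X=\begin{cases}\{e\in T: v_e\ne1\}&\text{if }(m,n)=(1,M),\\ T&\text{otherwise.}\end{cases}$$
Fix any weights $\omega_e>0$. Define the *occupancy response* $R_e$ and the constant $K$ by
$$R_e(\delta)=\frac1{\omega_e}\int\mathbb 1[e\in X]\,\frac{\omega(X)}m\,d\lambda_\delta,\qquad K=\frac{(M-1)^2}{4M}.$$
Neither $R_e$ nor $L_e$ involves the latency functions.

**Theorem 2.** *Let $E$, $\mathcal M$ and the tolls be arbitrary. Let $\Delta\subseteq\mathbb R^E_+$ be a convex set containing all equilibria, such as $\Delta_0$. If*
$$K\,R_e(\delta)\le L_e(\delta)\qquad\text{for all }e\in[E],\ \delta\in\Delta,\tag{3}$$
*then equilibrium is unique. One may add $\sigma_e>0$ to the right side of (3) whenever the two latencies of $e$ have Lipschitz constants on $[0,D_e]$ that sum to less than $1/\sigma_e$.*

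The proof divides row $e$ of $J$ by $1+(M-1)\theta_e$. Each switch then becomes a positive semidefinite term plus an error on its exposed set, and the lane response absorbs the errors. With three or more levels, $R_e$ can be positive at small $\delta_e$, where $L_e$ vanishes. The slack $\sigma_e$ or a smaller set $\Delta$ is then needed.

### 4.2 The two-level rule

Under the two-level rule, a solo driver pays on $e$ when $\beta\ge b_e:=\tau_e/\delta_e$. The saving from carpooling and the solo driver's total toll are
$$s^T(\beta)=\sum_{e\in T}\min\{\beta\delta_e,\tau_e\},\qquad \pi^T(\beta)=\sum_{e\in T}\tau_e\,\mathbb 1[\beta\ge b_e].$$
Define
$$N_e^{\rm pool}=\sum_{T\ni e}\int_{b_e}^\infty\beta\,\pi^T(\beta)\,f^T\big(\beta,s^T(\beta)\big)\,d\beta,\qquad N^{\rm o}_e=b_e^2\sum_{T\ni e}q_1^T(b_e,\delta),$$
both zero if $\delta_e=0$.

To interpret these quantities, raise all tolls proportionally while holding $\delta$ fixed. They are the rates at which payers on $e$, weighted by value of time, leave for carpools and for the ordinary lane. The *diversion ratio* is
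$$d_e(\delta)=\frac{N_e^{\rm pool}}{N_e^{\rm pool}+N_e^{\rm o}},\qquad\text{with }0/0=0 .$$

**Theorem 3.** *Consider the two-level rule with any $M\ge2$.*

*(a) Let $\Delta$ be as in Theorem 2. If $d_e(\delta)\le 4M/(M+1)^2$ for all $e$ and all $\delta\in\Delta$, then equilibrium is unique.*

*(b) For every $\epsilon>0$, some full-support instance with $6M$ segments has at least two equilibria, although $d_e\le4M/(M+1)^2+\epsilon$ on $\Delta_0$ for all $e$. With $\omega=\tau$, it also satisfies $KR_e\le(1+\epsilon)L_e$ on $\Delta_0$. Hence the constant $K$ in Theorem 2 cannot be lowered.*

The threshold is $8/9$ for carpools of two and $3/4$ for carpools of three. The next criterion does not involve the number of segments, the demands or the shape of the latencies.

**Corollary 1.** *Consider the two-level rule with latencies of common shape. Let $f^T=D^T\varphi(\beta)g^T(\gamma)$, where $\varphi$ is a positive probability density on $[0,\bar\beta]$ with nondecreasing hazard rate. Let the probability density $g^T$ and its distribution function $G^T$ satisfy*
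$$s\,g^T(s)\le\varepsilon\,\big(1-G^T(s)\big)\qquad\text{for }0\le s\le\tau(T).$$
*Put $\Lambda=\ln\big(1+\frac{1-\rho}{M\rho}\big)$. If $K\varepsilon\,(\Lambda^{-1}+\Lambda^{-2})\le1$, then equilibrium is unique.*

Here $\varepsilon$ bounds the elasticity of solo driving with respect to the saving from carpooling. For $\rho=1/4$, it suffices that $\varepsilon\le3.5$ when $M=2$, or $\varepsilon\le0.85$ when $M=3$.

Some demand patterns need no condition on preferences.

**Proposition 1.** *Under the two-level rule, suppose that any two distinct trips with positive demand share at most one segment. Then equilibrium is unique.*

This covers through traffic on any number of segments, together with arbitrary one-segment trips. The case $E=1$ is the uniqueness statement of [1, Theorem 1].

## 5 Concluding remarks

For per-person tolls that do not rise with occupancy, we have found all numbers of segments and occupancy levels that guarantee a unique equilibrium. For other highways we have given a sufficient condition whose constant is optimal over all lengths and latencies. The extremal instances have $6M$ segments and latencies that are not BPR, so shorter highways or particular latency families may admit better constants. Networks with route choice are not treated here.

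## Appendix A. Proof of Results

### Proof of Lemma 1

Consider an equilibrium. If $\delta_e<0$, almost nobody uses the HOT lane of $e$, and Assumption 1 gives $\delta_e\ge0$, a contradiction. So $\delta\ge0$.

The vector $\delta$ determines almost all occupancy choices, and hence the total vehicle flow on each segment. Given this total, the latency difference is strictly decreasing in the HOT flow. Thus $\delta$ determines the lane flows.

If $\delta_e>0$, lane ties on $e$ have measure zero, so $\delta_e=\Phi_e(\delta)$. If $\delta_e=0$, only toll-free vehicles can use the HOT lane. Its flow is then at most $x_{h,e}(\delta)$, so $\Phi_e(\delta)\le0$. Hence $\delta=\Phi(\delta)^+$.

Conversely, let $\delta=\Phi(\delta)^+$ and assign the best responses of Sec. 3.1. On a segment with $\Phi_e(\delta)<0$, move the toll-free agents with $\beta\le t$ to the ordinary lane. The latency difference is continuous in $t$ and is nonnegative at $t=\bar\beta$, so it vanishes for some $t$. The moved agents are indifferent, and other segments are unaffected. This gives an equilibrium.

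At any $\delta\in\mathbb R^E_+$, the action assigned in Sec. 3.1 to almost every agent is locally constant as a function of $\delta\in\mathbb R_+^E$ and the nonzero tolls. By dominated convergence, the flows $x(\delta)$ are jointly continuous in these variables. So $\Phi^+$ is continuous with values in $\Delta_0$, and Brouwer's theorem gives a fixed point. ∎

We also note that changing the densities changes each flow by at most the sum of the $L^1$ distances, uniformly in $\delta$.

### Proof of Lemma 2

Let $\delta^t=\delta^0+tz$, and fix $T$ and $\beta>0$. Each $W_m$ is continuous and piecewise affine in $t$. Apart from finitely many $t$, we have $\dot W_n-\dot W_m=\beta\,v\cdot z$.

For almost every $\gamma$, no three of the functions $W_m-\gamma_m$ ever coincide, and no two coincide at an endpoint, at a breakpoint or on an interval. So the maximizer changes finitely often, each time at a transversal crossing of two functions.

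On an affine piece with $\dot W_n\neq\dot W_m$, substitute $\gamma_n=\gamma_m+W_n(t)-W_m(t)$. This shows that the net mass moving from $m$ to $n$ in a time interval is the integral of $j^T_{mn}(\dot W_n-\dot W_m)$ over that interval. Hence $q_m^T$ is Lipschitz in $t$, and for $e\in T$ and almost every $t$,
$$\sum_m\frac{a_{e,m}-\theta_e}{m}\,\dot q^T_m=\sum_{m<n}\beta j^T_{mn}\,u_e\,(v\cdot z).\tag{4}$$

Now
$$F_e=\sum_{T\ni e}\int\sum_m\frac{a_{e,m}-\theta_e}{m}\,q^T_m\,d\beta .$$
For fixed $\beta$, the increment of the integrand is the time integral of (4) plus the contributions of the jumps of $a_{e,m}$. By Fubini's theorem, the first part gives the term $\int uv^\top d\lambda$ of $J$.

The indicator $a_{e,m}$ jumps at most once, and only if $p_{e,m}>0$ and $z_e\ne0$. The jump occurs when $\beta=p_{e,m}/\delta_e^t$ and contributes $\operatorname{sign}(z_e)\,q_m^T/m$. Since $|d\beta|=p_{e,m}|z_e|(\delta^t_e)^{-2}dt$, the jumps together give $\int_0^1L_e(\delta^t)z_e\,dt$. This proves the formula.

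For regular densities, $q_m^T$ and $j^T_{mn}$ are continuous. Also, $u$ and $v$ are locally constant in $\delta$ for almost every $\beta$. So $J$ is continuous on $(0,\infty)^E$, and the formula identifies it as the Jacobian. ∎

### Proof of Lemma 3

(a) If $z_e>0$, then $\Phi_e(\delta^1)=\delta_e^1$ and $\Phi_e(\delta^0)\le\delta^0_e$. The case $z_e<0$ is symmetric. Hence
$$z_e\big(\Phi_e(\delta^1)-\Phi_e(\delta^0)\big)\ge z_e^2.$$
Let $o_e,h_e>0$ be the secant slopes of $\ell_{o,e},\ell_{h,e}$ between the flows $x(\delta^0)$ and $x(\delta^1)$. If a flow does not change, take its slope to be any sufficiently small positive number. With $c_e=o_e+h_e$ and $\theta_e=o_e/c_e$,
$$\Phi_e(\delta^1)-\Phi_e(\delta^0)=-c_e\big(F_e(\delta^1)-F_e(\delta^0)\big),$$
which gives (2).

(b) We use the Gale–Nikaido theorem in the following form [12, 13]. Let $G$ be $C^1$ on an open rectangle, with all principal minors of its Jacobian positive everywhere. Then for any $y\ne y'$ in the rectangle, $(y_e-y'_e)(G_e(y)-G_e(y'))>0$ for some $e$.

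Suppose $\delta^0\ne\delta^1$ are equilibria. The left side of (2) is negative wherever $z_e\ne0$. This remains true after three sufficiently small changes: add $\eta\mathbf 1$ to both points, approximate the nonzero densities in $L^1$ by regular ones, and replace $F(\delta)$ by $F(\delta)+\eta\delta$, where $\eta>0$. The new map has Jacobian $J+\eta I$, whose principal minors are positive. This contradicts the theorem. ∎

### Proof of Theorem 1

Since per-person tolls do not rise with occupancy, $v\in\{0,1\}^E$. For $e\in T$, (1) reads
$$u_e=\begin{cases}\theta_e/m+(1-\theta_e)/n&\text{if }v_e=1,\\ \theta_e\,(1/m-1/n)&\text{if both levels use the ordinary lane},\\ -(1-\theta_e)(1/m-1/n)&\text{if both levels use the HOT lane.}\end{cases}$$
For a set $S$ of $k$ segments, the Cauchy–Binet formula gives
$$\det\int u_Sv_S^\top\,d\lambda_\delta=\frac1{k!}\int\det U\det V\;d\lambda_\delta^{\otimes k},\tag{5}$$
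where the columns of $U$ and $V$ are the restrictions $u_S$ and $v_S$ for $k$ switches.

**Part (a).** Adding a nonnegative diagonal matrix preserves the $P_0$ property. By Lemma 3(b), it therefore suffices to show that $\int uv^\top d\lambda_\delta$ is $P_0$. For $M=1$ there are no switches. We always have $u_ev_e\ge0$, which settles $E=1$ and the diagonal entries for $E=2$.

Let $E=2$ and $M\le3$. Consider two switches with positive density $j$, marking the second with tildes. Up to symmetry, $\det V\ne0$ in two cases. In both, we must show $u_1\tilde u_2\ge u_2\tilde u_1$.

*Case 1: $v=(1,0)$, $\tilde v=(0,1)$.* We may assume $u_2\tilde u_1>0$. If both factors are positive, then
$$u_2\tilde u_1\le\frac{\theta_1\theta_2}{m\tilde m}\le u_1\tilde u_2.$$
If both are negative, level $m$ uses the HOT lane only on segment 2, and level $\tilde m$ uses it only on segment 1. For a fixed level, the set of HOT segments grows with $\beta$, so $m\ne\tilde m$. One switch is therefore between levels 2 and 3, and $(n/m-1)(\tilde n/\tilde m-1)\le\frac12\cdot2=1$. Hence
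$$u_2\tilde u_1\le\frac{(1-\theta_1)(1-\theta_2)}{n\tilde n}\le u_1\tilde u_2 .$$

*Case 2: $v=(1,0)$, $\tilde v=(1,1)$.* We may assume $u_2>0$. Then the lower level of each switch uses no HOT lane. A level $m>1$ with $W_m=0$ is never strictly better than level 1, so its density $j^T_{mn}$ vanishes. Thus $m=\tilde m=1$, and
$$u_2\le\tfrac23\theta_2\le\tfrac23\tilde u_2,\qquad u_1\ge\theta_1+\tfrac{1-\theta_1}3\ge\tfrac23\Big(\theta_1+\tfrac{1-\theta_1}2\Big)\ge\tfrac23\tilde u_1 .$$
These give the required inequality, and (5) proves (a).

**Parts (b) and (c).** *Step 1: three configurations.* At $\delta=\mathbf 1$, we list $E$ switches $(T_i,1,n_i,\beta_i)$ with $\det V=1$ and $\det U<0$.

(I) Let $(E,M)=(2,4)$, with $\tau_{1,m}=24$ and $\tau_{2,m}=32$ for all $m$. Both trips are $[1:2]$, and $(n_i,\beta_i)=(4,7),(2,20)$. At $\theta=(0,1)$,
$$V=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad 4U=\begin{pmatrix}1&2\\3&4\end{pmatrix},\qquad\det(4U)=-2.$$

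(II) Let $(E,M)=(3,2)$, with solo tolls $(8,16,24)$ and carpool tolls $(4,8,12)$. Take $n_i=2$ and $(T_i,\beta_i)=([1:2],3),([1:3],5),([1:3],9)$. At $\theta=(0,1,1)$,
$$V=\begin{pmatrix}1&1&0\\0&1&1\\0&0&1\end{pmatrix},\qquad 2U=\begin{pmatrix}1&1&-1\\1&2&2\\0&1&2\end{pmatrix},\qquad\det(2U)=-1.$$

(III) Let $(E,M)=(4,3)$, with the tolls of part (c) and $\tau=(2,4,2,4)$. Take $n_i=3$ and $(T_i,\beta_i)=([1:4],1),([1:2],3),([2:3],1),([2:4],3)$. At $\theta=\frac13\mathbf 1$,
$$V=\begin{pmatrix}1&0&0&0\\1&1&1&1\\1&0&1&0\\1&0&0&1\end{pmatrix},\qquad 9U=\begin{pmatrix}5&-4&0&0\\5&5&5&5\\5&0&5&-4\\5&0&0&5\end{pmatrix},\qquad\det(9U)=-275.$$

In (I) and (II), move $\theta$ slightly into $(0,1)^E$, keeping $\det U<0$, and choose $0<\rho<\min_e\theta_e$. In (III), take $\rho=1/4<1/3$.

*Step 2: an equilibrium of index $-1$.* Take $\Omega$ large enough to contain the following agents. For each $i$, place a unit mass on trip $T_i$, with $\beta$ uniform on $[\beta_i-\frac12,\beta_i+\frac12]$. This interval contains no $p_{e,1}$ or $p_{e,n_i}$. Given $\beta$, let $\gamma_{n_i}$ be uniform on an interval of length $\eta<1$. Center it at the value of $W_{n_i}-W_1$ at $\delta=\mathbf 1$, which is at least $\frac12$. Take the other disutilities uniform on intervals so high that their levels are not chosen near $\delta=\mathbf 1$.

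Near $\mathbf 1$, the lanes used at levels $1$ and $n_i$ are fixed, and the mass choosing $n_i$ is $\frac12+\eta^{-1}\beta_i\,v^i\cdot(\delta-\mathbf 1)$. So the flows are affine there, their values at $\mathbf 1$ do not depend on $\eta$, and
$$\nabla F=\eta^{-1}U\operatorname{diag}(\beta_i)V^\top .$$

Add one-segment travelers with high disutilities and with $\beta$ bounded away from $\tau_{e,1}$, either below or above it. Near $\mathbf 1$ they add arbitrary nonnegative constants to the two lane flows. Choose these so that, at $\mathbf 1$, the numbers $y_o=x_{o,e}/(1-\rho)$ and $y_h=x_{h,e}/\rho$ are positive and
$$\Big(\frac{y_o}{y_h}\Big)^3=\frac{\theta_e(1-\rho)}{(1-\theta_e)\rho}>1.$$
Take BPR latencies with $t_e=1$ and $k_e=1/(y_o^4-y_h^4)$. Then $\Phi(\mathbf 1)=\mathbf 1$, and the two latency slopes on $e$ have ratio $\theta_e/(1-\theta_e)$. Their sum $c_e$ does not depend on $\eta$. Hence
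$$I-\nabla\Phi(\mathbf 1)=I+\eta^{-1}\operatorname{diag}(c_e)\,U\operatorname{diag}(\beta_i)V^\top$$
has negative determinant for small $\eta$.

*Step 3: counting equilibria.* The zeros of $\Psi(\delta)=\delta-\Phi(\delta^+)^+$ on $\mathbb R^E$ are the equilibria. Since $\Phi$ is bounded, $\Psi$ has Brouwer degree $1$ on a large open ball $O$. By Step 2, it has degree $-1$ on a small ball $O_1$ around $\mathbf 1$. It therefore has degree $2$ on $O_2=O\setminus\overline{O_1}$.

Every pair in (b) is at least $(2,4)$ or at least $(3,2)$ coordinatewise. Give extra occupancy levels the vehicle toll of the last listed level, and high disutilities as in Step 2. Give extra segments admissible tolls, BPR latencies and no demand, so that $\Psi_e=\delta_e$ there. For (c), place $\lfloor E/4\rfloor$ copies of (III) on disjoint blocks, and treat the remaining segments in the same way.

Degrees multiply over products. We obtain two disjoint open sets of nonzero degree in (b), and $2^{\lfloor E/4\rfloor}$ in (c). Each contains an equilibrium. Small perturbations of the data change $\Psi$ uniformly little on compact sets, so they preserve these degrees. Adding a small constant on $\Omega$ to every density gives full support, and the same argument gives robustness. ∎

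### Proof of Theorem 2

Let $\delta^0\ne\delta^1$ be equilibria, and take $z,\theta,c$ from Lemma 3(a). Put $\nu_e=1+(M-1)\theta_e$. For a switch, put $r_e=u_e-\nu_ev_e/n$. We claim that
$$r_e=0\ \text{ for }e\notin X,\qquad mn\,r_e^2\le4K\nu_e\ \text{ for }e\in X.\tag{6}$$
Outside $T$ we have $r_e=0$, so let $e\in T$. Both $r_e$ and $\nu_e$ are affine in $\theta_e$. By convexity, it suffices to check $\theta_e=0$ and $\theta_e=1$. Write $\mu=n/m\in(1,M]$.

- At $\theta_e=0$, we have $r_e=a_{e,m}(1/n-1/m)$. So $mn\,r_e^2\le(\mu-1)^2/\mu\le4K$.
- At $\theta_e=1$, the value of $nr_e$ is $0$, $\mu-1$, $\mu-M$ or $M-1$, according as $(a_{e,m},a_{e,n})$ is $(1,1)$, $(0,0)$, $(0,1)$ or $(1,0)$. So $mn\,r_e^2\le(M-1)^2=4K\nu_e$.

If $(m,n)=(1,M)$ and $v_e=1$, then $r_e$ vanishes at both endpoints. This proves (6).

Put $Z=v\cdot z$. Completing the square, and then using the Cauchy–Schwarz inequality and (6),
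$$Z\sum_e\frac{u_ez_e}{\nu_e}=\frac{Z^2}n+Z\sum_{e\in X}\frac{r_ez_e}{\nu_e}\ \ge\ -\frac n4\Big(\sum_{e\in X}\frac{r_ez_e}{\nu_e}\Big)^2\ \ge\ -K\,\frac{\omega(X)}m\sum_{e\in X}\frac{z_e^2}{\nu_e\omega_e}.$$
Integrate over switches and apply Lemma 2 along the line from $\delta^0$ to $\delta^1$, which lies in $\Delta$. This gives
$$\sum_e\frac{z_e\big(F_e(\delta^1)-F_e(\delta^0)\big)}{\nu_e}\ \ge\ \int_0^1\sum_e\frac{z_e^2}{\nu_e}\,(L_e-KR_e)(\delta^0+tz)\,dt\ \ge\ -\sum_e\frac{\sigma_ez_e^2}{\nu_e},$$
where $\sigma_e=0$ if no slack is used. By (2), the left side is at most $-\sum_ez_e^2/(c_e\nu_e)$. Since $\sigma_e<1/c_e$ and $z\ne0$, this is a contradiction. ∎

### Proof of Theorem 3

**Part (a).** Under the two-level rule, $j^T_{1M}=f^T(\beta,s^T(\beta))$ and $X=\{e\in T:\beta\ge b_e\}$. With $\omega=\tau$, we get $\omega(X)=\pi^T(\beta)$ and
$$\tau_eR_e\le N_e^{\rm pool},\qquad\tau_eL_e=N^{\rm o}_e.\tag{7}$$
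Since $4M/(M+1)^2=1/(1+K)$, the hypothesis says that $KN_e^{\rm pool}\le N_e^{\rm o}$. So Theorem 2 applies.

**Part (b).** By (7), it suffices to construct an instance with two equilibria and
$$KN^{\rm pool}_e\le(1+\epsilon)N_e^{\rm o}\quad\text{on }\Delta_0\text{, for all }e.\tag{8}$$
Put $\kappa=M-1$, and choose $\alpha$ with $1<\kappa^2/(4\alpha)<1+\epsilon$.

*Step 1: a walk.* Consider a walk that climbs from height $0$ to height $2M$ in unit steps. Before climbing on from each height $i=0,\dots,\kappa$, it makes a loop with steps $+2,+\kappa,-2,-\kappa$. The walk has $E=6M$ steps and stays in $[0,2M]$.

Identify the steps with segments, and let $z_e$ be the signed size of step $e$. Call the first and third steps of each loop *cheap*. For $0\le k<2M$, let $\chi_k(e)=\operatorname{sign}(z_e)$ if step $e$ crosses $[k,k+1]$, and $\chi_k(e)=0$ otherwise. Each such interval is crossed by at least one cheap step and by exactly one climbing step.

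Write $\langle n\rangle=1+x+\dots+x^{n-1}$. Define polynomials $H$ and $\tilde H$ by
$$(1-x)H=\kappa\langle2\rangle-2x^2\langle\kappa\rangle,\qquad(1-x)\tilde H=2\langle\kappa\rangle-\kappa x^\kappa\langle2\rangle .$$
Both have degree $\kappa$. Their coefficient lists, $(\kappa,2\kappa,2\kappa-2,\dots,2)$ and its reverse, are positive. In loop $i$, give the first step the weight $w_e=\tilde H_i$ and the third step the weight $w_e=H_i$, where the subscript $i$ denotes the coefficient of $x^i$. With $\mathbf 1_e$ denoting a unit vector, define
$$B=\sum_{e\text{ cheap}}w_e\Big(\alpha\,\mathbf 1_e\mathbf 1_e^\top+(\mathbf 1_{e+1}-\kappa\mathbf 1_e)\mathbf 1_{e+1}^\top\Big),\qquad Q=\sum_{T:\,z(T)=0}\mathbf 1_T\mathbf 1_T^\top .$$

*Step 2: a sign-reversed vector.* If $\alpha$ were $\kappa^2/4$, the entries of $Bz$ on loop $i$ would be $\frac\kappa2(-\kappa\tilde H_i,\,2\tilde H_i,\,\kappa H_i,\,-2H_i)$. This would give
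$$\sum_k(\chi_k\cdot Bz)\,x^k=\frac\kappa2\Big(-\tilde H\,(1-x)H+H\,(1-x)\tilde H\Big)=0 .$$
Since $\alpha<\kappa^2/4$ and every interval is crossed by a cheap step, we have $\chi_k\cdot Bz<0$ for all $k$.

There is therefore a positive diagonal matrix $Y$ with $\chi_k\cdot(B+Y)z=0$ for all $k$. To obtain it, take the entries on loop steps small enough to keep each sum negative, and cancel the $k$th sum with the entry of the climbing step across $[k,k+1]$.

If $\zeta\in\ker Q$, then $\zeta(T)=0$ whenever $z(T)=0$. The partial sums of $\zeta$ then depend only on the height of the walk, so $\zeta$ is a linear combination of the $\chi_k$. Thus $(B+Y)z$ is orthogonal to $\ker Q$. Since $Q$ is symmetric, $(B+Y)z=-Q\xi$ for some $\xi$.

For $\mu>0$, put $z'=z+\xi/\mu$. As $Qz=0$, we have $(B+\mu Q)z'=-Yz+B\xi/\mu$. No $z_e$ vanishes, so for large $\mu$,
$$z'_e\,\big((B+\mu Q)z'\big)_e<0\qquad\text{for all }e.\tag{9}$$

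*Step 3: tolls and preferences.* Let $\tau_e=3$ on cheap segments and $\tau_e=11$ elsewhere. Let $\Omega=[0,5]\times[0,11E+1]$. Place the following densities.

1. On each trip with $z(T)=0$: density $2\mu$ for $\beta\in[0,1]$ and all $\gamma$.
2. On trip $\{e,e+1\}$, for each cheap $e$: density $2w_e/9$ for $\beta\in[4,5]$ and all $\gamma$.
3. On trip $\{e\}$, for each cheap $e$: density $3\alpha w_e/(M\beta^2)$ for $\beta\in[1,5]$ and $\gamma\in[11E,11E+1]$.

Take $\theta=0$, so that $F=x_h$, and let $\delta$ be near $\mathbf 1$. The first group never pays and contributes $\mu Q/M$ to $J$. Solo drivers in the second group pay on $e$ only, so this group contributes $w_e(\mathbf 1_{e+1}-\kappa\mathbf 1_e)\mathbf 1_{e+1}^\top/M$. The third group never carpools and contributes $L_e=\alpha w_e/M$. Hence $MJ=B+\mu Q$ near $\mathbf 1$.

By Lemma 2 and (9), for small $t>0$ the points $\delta^0=\mathbf 1$ and $\delta^1=\mathbf 1+tz'$ lie in $(0,\frac32)^E$ and satisfy
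$$(\delta_e^1-\delta_e^0)\big(x_{h,e}(\delta^1)-x_{h,e}(\delta^0)\big)<0\qquad\text{for all }e.\tag{10}$$

Now let $\delta\in[0,2]^E$. If $b_e\ge5$, which includes every segment that is not cheap, then $N_e^{\rm pool}=0$. Otherwise $e$ is cheap and $b_e\in[\frac32,5)$. Then only the second group contributes to $N_e^{\rm pool}$, so $N_e^{\rm pool}\le3w_e$. The third group gives $N_e^{\rm o}\ge3\alpha w_e/M$. Therefore
$$KN_e^{\rm pool}\le\frac{\kappa^2}{4\alpha}\,N_e^{\rm o}.$$

To obtain full support, add a constant $\eta>0$ on $\Omega$ to every density. This does not decrease $N_e^{\rm o}$. It raises $N_e^{\rm pool}$ by $O(\eta)$ uniformly, and leaves it zero where $b_e\ge5$. For small $\eta$, (10) still holds and the inequality in (8) holds on $[0,2]^E$.

*Step 4: latencies.* By full support, all flows at $\delta^0$ and $\delta^1$ are positive. Let $\ell_{o,e}(x)=3-2\exp(-Cx)$. For large $C$, the two numbers
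$$\ell_{o,e}(x_{o,e}(\delta^k))-\delta_e^k,\qquad k=0,1,$$
exceed $1$ and are ordered oppositely to the $\delta_e^k$. By (10), they are ordered like the flows $x_{h,e}(\delta^k)$. So some strictly increasing piecewise linear $\ell_{h,e}$ with $\ell_{h,e}(0)=1$ takes these values at these flows.

Then $\Phi(\delta^k)=\delta^k$, and both points are equilibria. Finally, $\Delta_0\subseteq[0,2]^E$, so (8) holds. ∎

### Proof of Corollary 1

Let $S(b)=\int_b^\infty\varphi$, and define $b_0>0$ by
$$S(b_0)=\exp(-\Lambda)=\frac{M\rho}{M\rho+1-\rho}.$$
Consider an equilibrium with $\delta_e>0$. The common shape gives $x_{h,e}/\rho<x_{o,e}/(1-\rho)$. Every agent on $e$ with $\beta>b_e$ uses the HOT lane, so $x_{h,e}\ge D_eS(b_e)/M$ and $x_{o,e}\le D_e(1-S(b_e))$. It follows that $S(b_e)<S(b_0)$. Hence all equilibria lie in $\Delta=\prod_e[0,\tau_e/b_0]$.

Fix $\delta\in\Delta$ and $b=b_e\ge b_0$. We may assume $b<\bar\beta$, since otherwise $N^{\rm pool}_e=0$. Let $h=\varphi(b)/S(b)$. Monotonicity of the hazard rate gives $bh\ge-\ln S(b)\ge\Lambda$ and $\int_b^\infty S\le S(b)/h$. Thus
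$$\int_b^\infty\beta\varphi(\beta)\,d\beta\le S(b)\Big(b+\frac1h\Big)\le b^2\varphi(b)\,(\Lambda^{-1}+\Lambda^{-2}).$$
We have $\pi^T\le s^T\le\tau(T)$, and $s^T$ is nondecreasing. So for $\beta\ge b$,
$$\pi^T(\beta)\,g^T(s^T(\beta))\le\varepsilon\big(1-G^T(s^T(b))\big).$$
Combining the two bounds,
$$N_e^{\rm pool}\le\varepsilon(\Lambda^{-1}+\Lambda^{-2})\,b^2\varphi(b)\sum_{T\ni e}D^T\big(1-G^T(s^T(b))\big)=\varepsilon(\Lambda^{-1}+\Lambda^{-2})N_e^{\rm o}.$$
Hence $KN_e^{\rm pool}\le N_e^{\rm o}$, and Theorem 3(a) applies. ∎

### Proof of Proposition 1

We verify the hypothesis of Lemma 3(b). For a switch on trip $T$ and $e\in T$, (1) gives $u_e=v_e-\psi_e$, where $\psi_e=(1-\theta_e)(1-1/M)<1$. The sets $\{e\in T:v_e=1\}=\{e\in T:\beta<b_e\}$ are nested as $\beta$ varies.

Apply (5) to the switches of this trip and a set $S\subseteq T$. If $V$ is nonsingular, its columns are indicators of nonempty nested sets, so some row $e$ of $V$ consists of ones. Then $U=(I-\psi_S\mathbf 1_e^\top)V$, and
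$$\det U\det V=(1-\psi_e)(\det V)^2\ge0 .$$
So each trip contributes a $P_0$ matrix to $J$.

Order the trips of length at least two that have positive demand from upstream to downstream. Each meets the union of the earlier ones in at most its first segment. If two matrices $B$ and $C$ are supported on index sets that share exactly one index $e$, then on the union of these sets
$$\det(B+C)=\det B\,\det C_{-e}+\det B_{-e}\,\det C .$$
Here each determinant on the right is taken on its own index set, and the subscript $-e$ deletes row and column $e$. For disjoint index sets, the determinants multiply. The same identities hold for principal submatrices, so by induction the sum over these trips is $P_0$.

One-segment trips and the lane responses add a nonnegative diagonal matrix. Hence $J$ is $P_0$. ∎
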